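# Moment Determinacy for a Generalized Dirichlet Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask up to what order the moments of a generalized Dirichlet process with parameters $(\alpha,\gamma)$, $\alpha$ nonatomic, must be given in order to single it out among the priors obtained by normalizing a subordinator. If $\gamma$ is not an integer, no finite order suffices. If $\gamma$ is an integer, the required order is finite, and as $\gamma\to\infty$ it lies between $(3/(8\pi^2)-o(1))\log^2\gamma$ and $C\log^6\gamma$, uniformly in the total mass of $\alpha$. The lower bounds come from examples, which realize every small perturbation of the partition probabilities of $n$ observations. For integer $\gamma$, the largest $n$ for which this is possible has exact order $\log^2\gamma$. The proofs rest on a quantitative form of Hölder's theorem on the gamma function.

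**AMS 2020 Mathematics Subject Classifications:** 62F15, 60G57, 60G09.

**Key words:** Bayesian nonparametrics, generalized Dirichlet process, Hölder's theorem, moment problem, normalized random measures, partition probabilities.

## 1. Introduction

Ferguson (1973) obtained the Dirichlet process by normalizing a gamma process. Regazzini et al. (2003) extended the construction to normalized random measures with independent increments (normalized RMI). We consider the homogeneous case. Fix a nonatomic probability measure $P_0$ on $\mathbb R$ with distribution function $F_0$. Let $\xi$ be a subordinator with Laplace exponent

$$\psi(u)=\int_0^\infty(1-e^{-uv})\,\nu(dv),\qquad \nu(0,\infty)=\infty .$$

Then $\tilde P(-\infty,x]=\xi_{F_0(x)}/\xi_1$ defines a *homogeneous normalized RMI*. Its law does not change when $\psi(u)$ is replaced by $\psi(cu)$, $c>0$. The observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$, given $\tilde P$.

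The *generalized Dirichlet process* with parameters $\alpha=aP_0$ and $\gamma>0$ corresponds to

$$\nu(dv)=a\,\frac{1-e^{-\gamma v}}{1-e^{-v}}\,\frac{e^{-v}}{v}\,dv, \tag{1}$$

and we denote its exponent by $\psi_{a,\gamma}$. Lijoi et al. (2005) studied it for integer $\gamma$. In that case $\xi$ is a sum of independent gamma processes with common shape $a$ and rates $1,\dots,\gamma$. They proposed to choose $(a,\gamma)$ from the variance and skewness of $\tilde P$, and they based their sampler on a table of predictive weights indexed by the partitions of an integer.

It is natural to ask how far such a description by moments can be taken. The mixed moments $\mathrm E[\tilde P(B_1)\cdots\tilde P(B_n)]$ carry the same information as the law of $(X_1,\dots,X_n)$. We therefore define $n^*(a,\gamma)$ as the least $n$ such that every homogeneous normalized RMI with the same moments of order $n$ as the generalized Dirichlet process also has the same law. If there is no such $n$, we set $n^*(a,\gamma)=\infty$.

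We prove that $n^*(a,\gamma)$ is finite if and only if $\gamma$ is an integer, and that along the integers

$$\Big(\frac{3}{8\pi^2}-o(1)\Big)\log^2\gamma\ \leqslant\ n^*(a,\gamma)\ \leqslant\ C\log^6\gamma . \tag{2}$$

Thus the restriction to integer $\gamma$ in Lijoi et al. (2005) is exactly the condition under which a characterization by moments of bounded order exists. No fixed order works for all integers, although the order needed is far smaller than the number $\gamma$ of components.

The closest results known to us use the whole law of the prior or of its functionals. Catalano and Lavenant (2023, Section 4) study which completely random measures have the same normalization. Pitman (2018) shows that the laws of the means of simple functions encode the partition structure, and Björnberg et al. (2020) study what the law of a single $\tilde P(B)$ reveals. The characterizations of the Dirichlet process by conjugacy (James et al., 2006) and of the normalized generalized gamma process by the Gibbs property (Cerquetti, 2008) are structural. At order three, Hjort (2026) describes the skewness available at a given variance in a different, stick-breaking, extension of the Dirichlet process. We know of no earlier bounds on the growth of $n^*(a,\gamma)$.

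Several of our tools are borrowed. Lemma A.2 adapts the minimal-relation argument of Hölder (1887). Its qualitative content for non-integer $\gamma$ is classical (see Hardouin and Singer, 2008), and the degree count that handles integer $\gamma$ is in the spirit of Shidlovskii's lemma (Shidlovskii, 1989). Counting zeros by means of integer determinants is a standard device; see Comte and Yomdin (2018). Forcing an identity through the integral of its square is familiar from moment problems and from finitely forcible graphons (Lovász and Szegedy, 2011). The separation of one component of a complete intersection by a polynomial of low degree is related to Chardin and Philippon (1999). We prove the versions that we need.

Section 2 expresses the moments in terms of $\psi$. Section 3 contains the examples and the lower bounds, and Section 4 the upper bounds. All proofs are in Appendix A.

## 2. Moments and Partition Probabilities

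For $u>0$ and $r\geqslant1$ put

$$z_r(u)=\frac1{\Gamma(r)}\int_0^\infty (uv)^re^{-uv}\,\nu(dv),\qquad z=(z_1,z_2,\dots).$$

These functions are positive and analytic. They tend to $0$ as $u\to0$, because $\sum_r z_r/r=\psi$. With $\vartheta=u\,d/du$ one has

$$\vartheta\psi=z_1,\qquad \vartheta z_r=r(z_r-z_{r+1}). \tag{3}$$

We give the $r$th variable *weight* $r$. The weight of a polynomial is the largest weight of its monomials. If $\pi(j)$ is the number of partitions of $j$, with $\pi(0)=1$, the number of monomials of weight at most $n$ is

$$D_n=\pi(0)+\dots+\pi(n),\qquad\text{and}\qquad \log D_n\sim\pi\sqrt{2n/3} \tag{4}$$

by Hardy and Ramanujan (1918). For a polynomial $F$ without constant term, set

$$\mathcal L_\psi(F)=\int_0^\infty F(z(u))\,e^{-\psi(u)}\,\frac{du}{u}.$$

Let $\lambda=(\lambda_1,\dots,\lambda_k)$ be a partition of $n$. The probability that the ties among $X_1,\dots,X_n$ produce a given partition of $\{1,\dots,n\}$ with block sizes $\lambda$ is

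$$\Pi_\psi(\lambda)=\frac{\Gamma(\lambda_1)\cdots\Gamma(\lambda_k)}{\Gamma(n)}\,\mathcal L_\psi(z_{\lambda_1}\cdots z_{\lambda_k}); \tag{5}$$

see Pitman (2003) or James et al. (2009). We call $T_n(\psi)=(\Pi_\psi(\lambda))_{\lambda\vdash n}$ the *table of order $n$*. It belongs to the affine space

$$\mathcal A_n=\Big\{(t_\lambda):\ \sum_{\lambda\vdash n}N_\lambda t_\lambda=1\Big\}$$

of dimension $\pi(n)-1$, where $N_\lambda$ counts the set partitions with block sizes $\lambda$.

The prior guess $P_0$ is the law of $X_1$. Since it is nonatomic, two of our priors have the same moments of order $n$ exactly when they share $P_0$ and $T_n$. They then also share the predictive distributions given at most $n-1$ observations.

Tables of lower order are linear functions of $T_n$. Hence, if $F$ has weight at most $n$, then $\mathcal L_\psi(F)$ is a linear function of $T_n(\psi)$ whose coefficients do not depend on $\psi$.

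## 3. Lower Bounds

The examples have the form

$$\psi_\varepsilon(u)=\psi_{a,\gamma}(u)+\sum_{k=1}^K\varepsilon_k\log\Big(1+\frac uk\Big),\qquad \sum_{k=1}^K|\varepsilon_k|<a\min(1,\gamma). \tag{6}$$

This adds $\sum_k\varepsilon_ke^{-kv}/v$ to the density in (1). The ratio $(1-e^{-\gamma v})/(1-e^{-v})$ lies between $1$ and $\gamma$, so the result is a Lévy density of infinite mass.

**PROPOSITION 1.** *Let $a,\gamma>0$ and $n\geqslant2$. Suppose that $\gamma$ is not an integer, or that $\gamma>nD_n^2$, or that $n=3$. Then, for all sufficiently large $K$, the map $\varepsilon\mapsto T_n(\psi_\varepsilon)\in\mathcal A_n$ has surjective differential at $0$. Consequently, every point of $\mathcal A_n$ close enough to $T_n(\psi_{a,\gamma})$ is the table of a homogeneous normalized RMI, and $n^*(a,\gamma)>n$.*

Under these assumptions the $\pi(n)$ entries of the table are locally subject to no constraint except normalization. The case $n=3$ shows that prior guess, variance and skewness never characterize a generalized Dirichlet process among homogeneous normalized RMIs.

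The priors (6) need not be superpositions of gamma processes, since some $\varepsilon_k$ with $k>\gamma$ may be negative. For large integer $\gamma$ one can stay within that class, and even keep the original rates.

**PROPOSITION 2.** *There is an absolute constant $C_0$ with the following property. Let $a>0$, and let the integers $n,\gamma\geqslant2$ satisfy*

$$\sqrt\gamma\ \geqslant\ C_0\,(nD_n)^3\log\gamma. \tag{7}$$

*Consider sums of independent gamma processes with rates $1,\dots,\gamma$ and shapes $a_1,\dots,a_\gamma>0$. The map from the shapes to $T_n\in\mathcal A_n$ has surjective differential at $(a,\dots,a)$. Near that point, the shape vectors that reproduce $T_n(\psi_{a,\gamma})$ form a smooth manifold of dimension $\gamma-\pi(n)+1$. Each of them, except $(a,\dots,a)$, gives a prior different from the generalized Dirichlet process with parameters $(aP_0,\gamma)$.*

*Remark.* By (4), condition (7) holds for all large $\gamma$ when $n\leqslant\kappa\log^2\gamma$ with $\kappa<1/(24\pi^2)$ fixed. A count of parameters would not prove either proposition, since a level set of a real map can be a single point however many parameters there are. Indeed, Proposition 4 shows that the table of order four isolates the Dirichlet process in an infinite-dimensional class.

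## 4. Upper Bounds

For integer $\gamma$, the freedom described in Proposition 1 disappears at order $\log^2\gamma$, even if all Lévy measures and all mixtures of the resulting priors are allowed.

**PROPOSITION 3.** *Let $a>0$ and let $\gamma$ be a positive integer. If $D_N>\gamma N+1$ and $n\geqslant2N$, there is a nonconstant affine function on $\mathcal A_n$ which vanishes at $T_n(\psi_{a,\gamma})$ and is nonnegative at the table of every homogeneous normalized RMI.*

Consider the largest $n$ for which $T_n(\psi_{a,\gamma})$ is interior, relative to $\mathcal A_n$, to the set of attainable tables. By Propositions 1 and 3 and by (4), as $\gamma\to\infty$ through the integers it lies between

$$\Big(\frac3{8\pi^2}-o(1)\Big)\log^2\gamma\qquad\text{and}\qquad\Big(\frac3{\pi^2}+o(1)\Big)\log^2\gamma .$$

At a somewhat higher order the table determines the prior.

**PROPOSITION 4.** *For every positive integer $\gamma$ there is an integer $n_\gamma$ with the following property. If $a>0$, and a homogeneous normalized RMI with exponent $\tilde\psi$ satisfies $T_{n_\gamma}(\tilde\psi)=T_{n_\gamma}(\psi_{a,\gamma})$, then $\tilde\psi(u)=\psi_{a,\gamma}(cu)$ for some $c>0$. One can take $n_1=4$, and $n_\gamma\leqslant C\log^6\gamma$ for $\gamma\geqslant2$, where $C$ is an absolute constant.*

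Propositions 1 and 4, together with (4), give the result announced in Section 1.

**COROLLARY 5.** *Let $P_0$ be nonatomic and $a,\gamma>0$. Then $n^*(a,\gamma)$ is finite if and only if $\gamma$ is an integer. One always has $n^*(a,\gamma)\geqslant4$, and $n^*(a,1)=4$. As $\gamma\to\infty$ through the integers, (2) holds uniformly in $a$.*

We do not determine the exact order of $n^*(a,\gamma)$ within the range (2).

EXAMPLE. The illustration in Lijoi et al. (2005) has $40$ observations and $\gamma=2$ or $3$. Since $D_4=12$ and $D_5=19$, the tables of these two priors lie on the boundary of the attainable set for all $n\geqslant8$ and $n\geqslant10$, respectively. Now replace $\gamma$ by any non-integer value, however close. Then all $\pi(40)-1=37337$ free entries of the table of order $40$ can be perturbed independently.

## Appendix A

We begin with the first variation of $\mathcal L_\psi$. Call $\psi$ *regular* if its Lévy density lies between $c\,e^{-v}/v$ and $c'e^{-v}/v$ for some $c,c'>0$. The exponents (6) are regular, and so is $\sum_{k\leqslant K}a_k\log(1+u/k)$ when all $a_k>0$. Write $\eta_k(u)=\log(1+u/k)$.

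**LEMMA A.1.** *Let $F$ be a real polynomial of weight at most $n$ without constant term. There is a polynomial $E_F$ of weight at most $n$, linear in $F$, such that for every regular $\psi$ and every integer $k\geqslant1$*

$$\frac{d}{d\varepsilon}\mathcal L_{\psi+\varepsilon\eta_k}(F)\Big|_{\varepsilon=0}=\int_0^\infty\eta_k(u)\,E_F(z(u))\,e^{-\psi(u)}\frac{du}u. \tag{A1}$$

*Suppose that all monomials of $F$ have weight $n$, and that the linear function of $T_n$ given by $\mathcal L_\psi(F)$ through (5) is nonconstant on $\mathcal A_n$. Then $E_F\neq0$.*

*Proof.* By (3), $z_r=S_r(\vartheta)\psi$, where $S_1(x)=x$ and $S_{r+1}(x)=(1-x/r)S_r(x)$. Regularity gives $z_r\leqslant c'(u/(1+u))^r$ and $e^{-\psi}\leqslant(1+u)^{-c}$. Hence $\mathcal L_\psi(F)$ is smooth under small perturbations by finitely many $\eta_k$, and the left side of (A1) equals

$$\int_0^\infty\Big[-\eta_kF+\sum_r\frac{\partial F}{\partial z_r}\,S_r(\vartheta)\eta_k\Big]e^{-\psi}\frac{du}u .$$

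For any polynomial $P$ we have $\vartheta(e^{-\psi}P(z))=e^{-\psi}(\mathcal DP)(z)$, where

$$\mathcal DP=-z_1P+\sum_rr(z_r-z_{r+1})\frac{\partial P}{\partial z_r}.$$

The operator $\mathcal D$ raises the weight by at most one. Integration by parts gives (A1) with

$$E_F=-F+\sum_rS_r(-\mathcal D)\frac{\partial F}{\partial z_r}, \tag{A2}$$

which has weight at most $n$. There are no boundary terms, because each $\vartheta^j\eta_k$ is $O(u)$ at $0$ and $O(\log u)$ at $\infty$.

For the last assertion, suppose that $E_F=0$. Then $\mathcal L_\psi(F)$ is constant on the family $\psi=\sum_{k\leqslant n}a_k\eta_k$, $a_k>0$. Subtract from $F$ a multiple of the polynomial representing $\sum_\lambda N_\lambda\Pi_\psi(\lambda)=1$. This gives a polynomial $F^*$, all of whose monomials have weight $n$, with $\mathcal L_\psi(F^*)=0$ on the family. By hypothesis $F^*\neq0$.

Put $s_r=\sum_{k\leqslant n}a_kk^{-r}$. The substitution $u=x/t$ and dominated convergence give

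$$\mathcal L_{t\psi}(z_{\lambda_1}\cdots z_{\lambda_l})\sim t^{\,l-n}\,\Gamma(n)\,s_{\lambda_1}\cdots s_{\lambda_l}/s_1^n\qquad(t\to\infty).$$

So the part of $F^*$ of highest total degree vanishes at $(s_1,\dots,s_n)$. By the Vandermonde determinant these points fill an open set, a contradiction. □

For the generalized Dirichlet process, $z_r(u)=au^rp_r(u)$, where

$$p_r(u)=\frac1{\Gamma(r)}\int_0^\infty v^{r-1}e^{-(u+1)v}\,\frac{1-e^{-\gamma v}}{1-e^{-v}}\,dv .$$

For integer $\gamma$ this is the rational function $\sum_{k=1}^\gamma(u+k)^{-r}$. For every $\gamma>0$,

$$p_r(u+1)-p_r(u)=\Delta_r(u):=(u+\gamma+1)^{-r}-(u+1)^{-r}. \tag{A3}$$

Put $q_j(u)=\prod_{i=1}^j(u+i)(u+\gamma+i)$. Then $p_r(u+j)-p_r(u)$ is a rational function that vanishes at infinity and has denominator dividing $q_j^{\,r}$. We write $p(u)$ and $\Delta(u)$ for the corresponding vectors.

Let $\mathcal P_n$ be the space of real polynomials $G(u,y_1,\dots,y_n)$ of degree at most $n$ in $u$ and weight at most $n$ in $y$. Write $D=D_n$ and $J=nD^2+D$.

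**LEMMA A.2.** *Suppose that $\gamma$ is not an integer or that $\gamma>nD^2$. If $0\neq G\in\mathcal P_n$, then $R(u)=G(u,p(u))$ cannot vanish at $J$ consecutive nonnegative integers.*

*Proof.* On $\mathbb R(u)[y]$ define $(\Phi H)(u,y)=H(u+1,y+\Delta(u))$. Then

$$G_j:=q_j^{\,n}\,\Phi^jG=q_j(u)^n\,G\big(u+j,\ y+p(u+j)-p(u)\big)$$

is a polynomial of degree at most $(2j+1)n$ in $u$ and weight at most $n$ in $y$. Let $d\leqslant D$ be the first index for which $G_d$ depends linearly on $G_0,\dots,G_{d-1}$ over $\mathbb R(u)$. The span $W$ of $G_0,\dots,G_{d-1}$ has dimension $d$ and satisfies $\Phi W\subset W$.

Order the monomials in $y$ by total degree, and then lexicographically. The nonzero elements of $W$ have exactly $d$ leading monomials $\mu_1>\dots>\mu_d$. Let $H\in W$ have leading monomial $\mu_d$ and leading coefficient $1$. Then $\Phi H-H\in W$ involves only smaller monomials, so $\Phi H=H$.

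The coefficients of $\mu_1,\dots,\mu_d$ in $G_0,\dots,G_{d-1}$ form an invertible matrix. Its determinant $A(u)$ is a nonzero polynomial of degree at most $\sum_{j<d}(2j+1)n\leqslant nD^2$. The corresponding coefficients of $H$ are $(0,\dots,0,1)$, so Cramer's rule gives

$$A\,H=\sum_{j<d}A_jG_j,\qquad A_j\in\mathbb R[u]. \tag{A4}$$

In particular, every coefficient of $H$ has at most $nD^2$ poles.

We claim that $H=1$. Suppose that $H$ has total degree $e\geqslant1$ in $y$, and let $H_i$ be its homogeneous parts. In degree $e$, the identity $\Phi H=H$ says that the coefficients of $H_e$ are periodic rational functions, hence constants. In degree $e-1$ it says that

$$H_{e-1}(u,y)-H_{e-1}(u+1,y)=\sum_r\Delta_r(u)\,\frac{\partial H_e}{\partial y_r}(y).$$

So some coefficient $h$ of $H$ satisfies $h(u)-h(u+1)=\sum_rc_r\Delta_r(u)$, with constants $c_r$ not all zero. The right side has exactly two poles, $-1$ and $-\gamma-1$. Therefore $h$ has a pole at an integer.

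If $b_-$ and $b_+$ are the least and greatest integer poles of $h$, then $h(u)-h(u+1)$ has poles at both $b_--1$ and $b_+$. This forces $\gamma$ to be an integer. But then $h+\sum_rc_rp_r$ is rational and periodic, hence constant, and $h$ has $\gamma>nD^2$ poles. This contradiction proves the claim.

Substituting $y=p(u)$ in (A4), we obtain

$$A(u)=\sum_{j<d}A_j(u)\,q_j(u)^n\,R(u+j)\qquad(u\geqslant0).$$

If $R$ vanished at $J$ consecutive nonnegative integers, $A$ would have at least $J-d+1>nD^2$ zeros, which is impossible. □

*Proof (of Proposition 1).* Write $\psi=\psi_{a,\gamma}$. The image of the differential increases with $K$. Suppose that it is never the whole tangent space of $\mathcal A_n$. Then some nonconstant affine function on $\mathcal A_n$ has zero derivative in every direction $\eta_k$. Write this function as $\mathcal L_\psi(F)$, up to an additive constant, and put $R(u)=E_F(z(u))$. By (A1), the function

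$$I(b)=\int_0^\infty\log(1+u/b)\,R(u)\,e^{-\psi(u)}\frac{du}u$$

vanishes at every positive integer. It is analytic and bounded on $\operatorname{Re}b>1/2$, since $|\log(1+u/b)|\leqslant\log(1+2u)$ there. The positive integers violate the Blaschke condition, so $I\equiv0$. Differentiation gives $\int_0^\infty R(u)e^{-\psi(u)}(b+u)^{-1}du=0$, and uniqueness of the Stieltjes transform gives $R\equiv0$.

If $\gamma$ is not an integer or $\gamma>nD^2$, take $F$ with all monomials of weight $n$. By Lemma A.1,

$$G(u,y)=E_F(auy_1,\dots,au^ny_n) \tag{A5}$$

is a nonzero element of $\mathcal P_n$. Since $R(u)=G(u,p(u))$, this contradicts Lemma A.2.

If $n=3$ and $\gamma$ is an integer, use the affine coordinates $\Pi_\psi(2)=\mathcal L_\psi(z_2)$ and $\Pi_\psi(3)=\mathcal L_\psi(z_3)$ on $\mathcal A_3$. Thus $F$ is a nontrivial combination of $z_2$ and $z_3$. By (A2), the parts of highest weight of $E_{z_2}$ and $E_{z_3}$ are $-z_1^2-2z_2$ and $(z_1^3+3z_1z_2)/2$. As $u\to-1$ we have $z_r(u)\sim a(u/(1+u))^r$. So $E_{z_2}(z(u))$ and $E_{z_3}(z(u))$ have poles of exact orders $2$ and $3$ at $-1$, and again $R\not\equiv0$.

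This proves surjectivity, and the submersion theorem shows that all nearby tables are attained. It remains to exhibit a different prior with the same table.

For non-integer $\gamma$, apply what has been proved with $n+1$ in place of $n$. Since $\dim\mathcal A_{n+1}>\dim\mathcal A_n$, some $\psi_\varepsilon$ has the same $T_n$ as $\psi$ but a different $T_{n+1}$.

For integer $\gamma$, take also $K\geqslant\pi(n)$, so that $T_n(\psi_\varepsilon)=T_n(\psi)$ for some $\varepsilon\neq0$. If the two priors had the same law, Proposition 4, whose proof is independent of this one, would give $\psi_\varepsilon(u)=\psi(cu)$. The poles of the two derivatives nearest to the origin are $-1$ and $-1/c$. Hence $c=1$ and $\varepsilon=0$, a contradiction. □

Proposition 2 requires a bound on the number of zeros of $R$.

**LEMMA A.3.** *If $C_0$ is large enough, the integers $n,\gamma\geqslant2$ satisfy (7), and $0\neq G\in\mathcal P_n$, then $R(u)=G(u,p(u))$ has fewer than $\gamma$ zeros in $(0,\infty)$.*

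*Proof.* For large $C_0$, (7) implies $J\leqslant\sqrt\gamma$ and $\gamma>nD^2$. Put $\Lambda=(nD)^3\log\gamma$, and let $C_1,C_2,\dots$ denote absolute constants that do not depend on $C_0$. Let $\|G\|$ be the sum of the absolute values of the coefficients of $G$, and assume $\|G\|=1$.

We first show that for each integer $u_0\in[0,4\gamma]$

$$\max_{0\leqslant j<J}|R(u_0+j)|\geqslant e^{-C_1\Lambda}. \tag{A6}$$

Let $G^*(u,y)=G(u,y+p(u_0))$. This translation is a bijection of $\mathcal P_n$, and $1\leqslant(1+\gamma)^n\|G^*\|$ because $0<p_r(u_0)\leqslant\gamma$. We have

$$R(u_0+j)=G^*\big(u_0+j,\ p(u_0+j)-p(u_0)\big),\qquad0\leqslant j<J .$$

Regard this as a linear system for the $N=(n+1)D$ coefficients of $G^*$. By Lemma A.2 its matrix has rank $N$. After multiplication by $q_J(u_0)^n\leqslant(6\gamma)^{2nJ}$, the entries are integers of modulus at most $(6\gamma)^{4nJ}$. A nonsingular $N\times N$ submatrix then has determinant of modulus at least $1$. Cramer's rule gives

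$$\|G^*\|\leqslant N\cdot N!\,(6\gamma)^{4nJN}\max_{j<J}|R(u_0+j)| .$$

Since $nJN\leqslant4(nD)^3$, (A6) follows.

Now let $S(u)=R(u)/(u+1)^n$. On $\operatorname{Re}u\geqslant-1/2$ we have $|p_r(u)|\leqslant2^r\gamma$, so $S$ is analytic there and $|S|\leqslant(4\gamma)^n$. By (A6) with $u_0=\lceil\sqrt\gamma\rceil$, there is $u_1\in[\sqrt\gamma,2\sqrt\gamma]$ with $|S(u_1)|\geqslant e^{-C_2\Lambda}$. For a zero $x\in(0,4\gamma]$, the Blaschke factor of this half-plane has modulus at $u_1$ equal to

$$\frac{|u_1-x|}{u_1+x+1}=1-\frac{2\min(u_1,x)+1}{u_1+x+1}\leqslant1-\frac1{4\sqrt\gamma}.$$

Dividing $S$ by these factors and applying the maximum principle, we find that there are at most $C_3\sqrt\gamma\,\Lambda$ such zeros.

On $|u|\geqslant2\gamma$, including $\infty$, $S$ is analytic and $|S|\leqslant2^n$. Map this region to the unit disc by $u\mapsto2\gamma/u$. The zeros $x>4\gamma$, and the point given by (A6) with $u_0=4\gamma$, are sent into $(0,1/2]$. Each Blaschke factor has modulus at most $1/2$ at that point, so there are at most $C_4\Lambda$ such zeros.

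By (7), the total is less than $\gamma$ if $C_0>C_3+C_4$. □

*Proof (of Proposition 2).* Suppose that the differential is not surjective. By Lemma A.1 and (A5), there is $0\neq G\in\mathcal P_n$ such that $R(u)=G(u,p(u))$ satisfies

$$\int_0^\infty\eta_k\,R\,e^{-\psi_{a,\gamma}}\frac{du}u=0,\qquad k=1,\dots,\gamma. \tag{A7}$$

Let $x_1<\dots<x_s$ be the points of $(0,\infty)$ where $R$ changes sign. By Lemma A.3, $s\leqslant\gamma-1$. Choose a nontrivial combination $\eta$ of $\eta_1,\dots,\eta_{s+1}$ that vanishes at these points.

The derivative $\eta'$ is a nonzero rational function with numerator of degree at most $s$. Since $\eta(0)=0$, Rolle's theorem places one of its zeros in each of the $s$ intervals $(0,x_1),\dots,(x_{s-1},x_s)$, and it has no others. Hence the $x_i$ are simple zeros of $\eta$, and are its only positive zeros. So $\eta R$ has constant sign and is not identically zero, contrary to (A7).

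The assertion on the level set follows from the submersion theorem. That the priors are different follows from Proposition 4, as at the end of the proof of Proposition 1. □

*Proof (of Proposition 3).* Evaluate the $D_N$ monomials of weight at most $N$ along $z(u)$. They become rational functions, bounded at infinity, whose only poles are at $-1,\dots,-\gamma$ and have order at most $N$. Such functions form a space of dimension $\gamma N+1<D_N$. So there is a nonzero real polynomial $F$ of weight at most $N$ with $F(z(u))\equiv0$. Letting $u\to0$ shows that $F$ has no constant term.

The quantity $\mathcal L_\psi(F^2)$ is a linear function of $T_n(\psi)$. It is nonnegative for every $\psi$ and vanishes at $\psi_{a,\gamma}$. For $\psi=\sum_{k\leqslant N}a_k\eta_k$ with $a_k>0$, the vectors $(z_1(1),\dots,z_N(1))$ fill an open set. Hence $\mathcal L_\psi(F^2)>0$ for some such $\psi$, and the function is nonconstant. □

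*Proof (of Proposition 4).* Let $z$ and $\tilde z$ correspond to $\psi=\psi_{a,\gamma}$ and $\tilde\psi$. Put $U=\mathbb C\setminus\{-1,\dots,-\gamma\}$. If $T_n(\tilde\psi)=T_n(\psi)$, then every complex polynomial $P$ of weight at most $n/2$ satisfies

$$P(z(\cdot))\equiv0\quad\Longleftrightarrow\quad P(\tilde z(\cdot))\equiv0\qquad\text{on }(0,\infty). \tag{A8}$$

Indeed, either identity gives $P(0)=0$. Then $|P|^2$, on real arguments, is a real polynomial of weight at most $n$ without constant term, and $\mathcal L_\psi(|P|^2)=\mathcal L_{\tilde\psi}(|P|^2)$.

*Step 1: reduction to a plane curve.* It suffices to prove that, for all but countably many $v>0$,

$$(\tilde z_1(v),\tilde z_2(v))=(z_1(u),z_2(u))\quad\text{for some }u\in U. \tag{A9}$$

To see this, note that $\tilde z_1$ is nonconstant. Choose a short interval on which it avoids $z_1(\infty)$ and the critical values of the rational function $z_1$. On that interval the solutions of $z_1(u)=\tilde z_1(v)$ form finitely many nonvanishing analytic branches. One branch $u(v)$ satisfies (A9) uncountably often, hence identically. By (3),

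$$v\,u'(v)\,z_1'(u(v))=\tilde z_1(v)-\tilde z_2(v)=u(v)\,z_1'(u(v)),$$

so $u(v)=cv$ with $c\neq0$. By analytic continuation, $\tilde z_1(v)=z_1(cv)$ for all $v>0$. Dividing by $v$ and letting $v\to0$ shows that $c>0$. Integration gives $\tilde\psi(v)=\psi(cv)$.

The image of $U$ under $(z_1/a,z_2/a)$ is, up to finitely many points, the zero set of a polynomial that depends only on $\gamma$. Applying (A8) to this polynomial gives (A9), and hence a finite $n_\gamma$ independent of $a$. For $\gamma=1$ the equation is $z_1^2=az_2$, so we can take $n_1=4$.

It remains to obtain the bound $C\log^6\gamma$, and for this we may assume that $\gamma$ is large. The plane curve has an equation of high weight. We shall replace it with conditions of low weight in more variables. Let $m$ be the least positive integer with $\binom{2m}m>\gamma m^2+1$. Then $m=O(\log\gamma)$, and we may assume that $m\geqslant2$ and $\gamma\geqslant m^4+m+2$.

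*Step 2: equations with independent differentials.* There are $\binom{2m}m$ monomials of total degree at most $m$ in $y_1,\dots,y_m$, and their weights are at most $m^2$. The count in the proof of Proposition 3 gives a nonzero $G\in\mathbb C[y_1,\dots,y_m]$ of degree at most $m$ with $G(p(u))\equiv0$. Take such a $G$ of least degree.

Let $E$ be the space of vectors $e\in\mathbb C^m$ for which the directional derivative $\partial_eG$ is the zero polynomial. Let $\ell_1,\dots,\ell_s$ be a basis of the linear forms vanishing on $E$, so that $1\leqslant s\leqslant m$. Then $G$ is a polynomial in the variables $w_i=\ell_i(y)$. We write it as $G(w)$, and put $w_i(u)=\ell_i(p(u))$.

The rational functions $\varphi_i(u)=(\partial G/\partial w_i)(w(u))$ are linearly independent over $\mathbb C$. Indeed, if $\sum_ic_i\varphi_i=0$, then $\sum_ic_i\,\partial G/\partial w_i$ is the zero polynomial, by minimality of the degree. Any $e$ with $\ell(e)=c$ then lies in $E$, so $c=0$. Periodic rational functions are constant, so Casorati's criterion gives

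$$\det\big(\varphi_i(u+j)\big)_{0\leqslant j<s,\ 1\leqslant i\leqslant s}\not\equiv0 .$$

Write $x=(x_0,\dots,x_s)=(u,w)$ and $x(t)=(t,w(t))$. For $0\leqslant j<s$ define

$$G_j(x)=q_j(u)^{m^2}\,G\big(w+w(u+j)-w(u)\big).$$

By (A3), this is a polynomial of degree at most $2jm^2$ in $u$ and at most $m$ in $w$. All the $G_j$ vanish on the curve $\mathcal C=\{x(t):t\in U\}$. Their Jacobian determinant with respect to $w$, evaluated at $x(t)$, is

$$\Theta(t)=\det\big(\varphi_i(t+j)\big)\prod_{j<s}q_j(t)^{m^2}\not\equiv0 .$$

*Step 3: separating $\mathcal C$ from the other common zeros.* For $f\in\{1,p_1,p_2\}$ we construct a polynomial $g_f(x)$, of degree at most $m^4$ in $u$ and at most $m^2+1$ in $w$, such that at every common zero $x=(u,w)$ of the $G_j$

$$g_f(x)=\begin{cases}f(u)\,\Theta(u)/Q(u)&\text{if }x\in\mathcal C,\\[2pt] 0&\text{otherwise,}\end{cases}\qquad Q(u)=\prod_{k=1}^\gamma(u+k). \tag{A10}$$

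Each $w_i(t)$ has a pole of the same order $r_i\geqslant1$ at all of $-1,\dots,-\gamma$. Number the forms so that $r_1$ is largest. At infinity, $w_1(t)$ has a zero of order at most $m$.

Taking divided differences in one variable at a time, write

$$G_j(x')-G_j(x)=\sum_{i=0}^sB_{ji}(x,x')\,(x_i'-x_i).$$

Here $B_{ji}(x,x)=\partial G_j/\partial x_i$. Let $M_i(x,x')$ be $(-1)^i$ times the minor of the $s\times(s+1)$ matrix $B$ obtained by deleting column $i$. It has degree at most $\sum_{j<s}2jm^2\leqslant m^4$ in $(u,u')$, and at most $m^2$ in $(w,w')$. Define

$$\Omega_f(x,t)=\frac{f(t)}{Q(t)}\,\frac{M_1(x,x(t))}{w_1(t)-w_1},\qquad g_f(x)=-\sum_{k=1}^\gamma\operatorname*{Res}_{t=-k}\Omega_f(x,t).$$

Near $t=-k$, expand $(w_1(t)-w_1)^{-1}=\sum_{l\geqslant0}w_1^{\,l}\,w_1(t)^{-l-1}$. A monomial of $M_1$ of degree $b$ in $w'$, combined with the $l$th term, produces a pole of order at most $3+(b-l-1)r_1$. So only the terms with $l\leqslant b+1$ contribute to the residue. Hence $g_f$ is a polynomial with the stated degrees.

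For fixed $x$, as $t\to\infty$ we have $\Omega_f=O(|t|^{m^4+m-\gamma})=O(|t|^{-2})$. Therefore $g_f(x)$ is the sum of the residues of $\Omega_f(x,\cdot)$ in $U$.

Now let $x$ be a common zero of the $G_j$. Then $x(t)-x$ lies in the kernel of $B(x,x(t))$. The vector $(M_i)$ either is zero or spans that kernel, so

$$M_1(x,x(t))\,(x_i(t)-x_i)=M_i(x,x(t))\,(w_1(t)-w_1),\qquad0\leqslant i\leqslant s. \tag{A11}$$

If $t_0\in U$ and $x(t_0)\neq x$, choose $i$ with $x_i(t_0)\neq x_i$. Then (A11) shows that $\Omega_f$ is regular at $t_0$. If $x(t_0)=x$, then $t_0=u$, and (A11) with $i=0$ gives

$$\Omega_f=\frac{f(t)\,M_0(x,x(t))}{Q(t)\,(t-u)}.$$

The residue at $t=u$ is $f(u)\Theta(u)/Q(u)$. This proves (A10).

*Step 4: eliminating $u$.* Let $\zeta\in\mathbb C^m$. Substitute $y_r=\zeta_r/(au^r)$ and $w=\ell(y)$ in

$$G_0,\ \dots,\ G_{s-1},\qquad y_1g_1-g_{p_1},\qquad y_2g_1-g_{p_2},\qquad g_1 .$$

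Multiply the first $s$ expressions by $u^{m^2}$, and the last three by $u^{m(m^2+2)+1}$. We obtain, in this order, polynomials $F_0,\dots,F_{s-1},F_s,F_{s+1},V$ in $(u,\zeta)$, and $V$ is divisible by $u$. Call $F_0,\dots,F_{s-1}$ *light*. They have degree at most $2m^3$ in $u$ and at most $m$ in $\zeta$. All of the polynomials have degree at most $\delta=2m^4$ in $u$ and at most $m^2+2$ in $\zeta$.

Call $\zeta$ *admissible* if, for some $u\in\mathbb C$, all the $F_i(u,\zeta)$ vanish and $V(u,\zeta)\neq0$. By (A10) the following hold.

(i) The vector $(z_1(u),\dots,z_m(u))$ is admissible whenever $u>0$ and $\Theta(u)\neq0$.

(ii) If $\zeta$ is admissible, then $(\zeta_1,\zeta_2)=(z_1(u),z_2(u))$ for some $u\in U$.

(iii) If $\zeta$ is admissible, then some light $F_j(\cdot,\zeta)$ is not the zero polynomial.

For (iii), suppose the contrary. Then (A10) gives $w_1(u)=\ell_1\big((\zeta_r/(au^r))_r\big)$ on the nonempty open set where $V(u,\zeta)\neq0$. This is impossible, since only the left side has a pole at $-1$.

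We claim that there is a finite set $\mathcal S$ of polynomials in $\zeta$, of degree at most $7m^5$, with the following property: if $\zeta$ is admissible, and exactly the same members of $\mathcal S$ vanish at $\zeta$ and at $\zeta'$, then $\zeta'$ is admissible.

We use two facts about a finite list of polynomials in $u$ of degree at most $\delta$, not all zero. First, the number of their distinct common roots is the degree of their greatest common divisor, minus the degree of the greatest common divisor of the list enlarged by all first derivatives. Second, the products $u^iF$ of degree less than $2\delta$, with $F$ in the list, span a space of dimension $2\delta-\deg\gcd$. For the second fact, write a multiple of the gcd of degree less than $2\delta$ as $\sum_FA_FF$. Fix a member of largest degree, and reduce the coefficients of all other members modulo it. Every term of the resulting sum has degree less than $2\delta$.

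Admissibility means that the list $(F_i)$ has more distinct common roots than the list $(F_i,V)$. As long as some light polynomial is nonzero, admissibility is thus decided by the dimensions of the above spans for four lists: these two, and their enlargements by derivatives.

Form the matrix with $2\delta$ rows whose columns hold the coefficients of $1,u,\dots,u^{2\delta-1}$ in $u^iF$. Here $0\leqslant i<2\delta$, and $F$ runs over $F_0,\dots,F_{s+1},V$ and their $u$-derivatives. Let $\mathcal S$ consist of the entries of this matrix, and of those minors in which at most $2m^3$ columns do not come from light polynomials. Their degrees in $\zeta$ are at most

$$2\delta m+2m^3(m^2+2)\leqslant7m^5 .$$

Knowing which entries vanish determines the actual degree of every $F$. It therefore determines which columns enter each of the four spans, and by (iii) some light polynomial is nonzero at both $\zeta$ and $\zeta'$. Such a polynomial supplies at least $2\delta-2m^3$ independent columns to each span. These can be completed to a basis of the span by at most $2m^3$ further columns. So each of the four dimensions is the largest order of a nonvanishing minor in $\mathcal S$ formed from the columns concerned. The dimensions are therefore the same at $\zeta$ and $\zeta'$, which proves the claim.

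*Step 5: conclusion.* The members of $\mathcal S$ have weight at most $7m^6$. Suppose that $T_n(\tilde\psi)=T_n(\psi)$ with $n=14m^6$. By (A8) and analyticity, for all $u,v>0$ outside a countable set, exactly the same members of $\mathcal S$ vanish at $(z_r(u))_{r\leqslant m}$ and at $(\tilde z_r(v))_{r\leqslant m}$. By (i) and the claim, $(\tilde z_r(v))_{r\leqslant m}$ is admissible, and (ii) gives (A9). Hence we can take $n_\gamma=14m^6=O(\log^6\gamma)$. □
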